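# Optimal Sample Complexity of Transformation-Related Tasks via Reweighted References

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning tasks often differ only by an unknown transformation of their inputs or labels. Ben-David and Schuller formalized this situation in 2003, and their analysis left open how few examples per task suffice when tasks are plentiful. Let $D$ be the VC dimension of the hypothesis class, and let $d$ bound the VC dimension of the transforms of any one hypothesis. Learning a task alone takes about $D/\varepsilon^2$ examples, while an oracle that knows the right hypothesis up to transformation needs about $d/\varepsilon^2$. We prove that the optimal number of examples per task is

$$\Theta\big(D+(d+\log(1/\delta))/\varepsilon^2\big).$$

Thus every VC class attains the oracle rate after a one-time cost that does not depend on the accuracy. We also determine how many tasks are needed. With $m$ examples per task, the number is $(D/\varepsilon m)^{\Theta(D)}$ when $D\ll m\ll D/\varepsilon$, and it is the pooling bound $D/\varepsilon^2m$, up to logarithms, when $m\gg D/\varepsilon$. Our learner treats small auxiliary samples as reweighted and transformed copies of one reference task and combines them without aligning them.

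## 1 Introduction

Sensors with different calibrations, or annotators with different names for the same classes, produce tasks that are transforms of one another. Ben-David and Schuller [2, 3] modeled this by a known group of transformations acting on a hypothesis class. All tasks are images of one distribution, but neither that distribution nor the transformations are known. The group splits the class into orbits. A learner who is told the best orbit needs only $O(d/\varepsilon^2)$ examples, where $d$ bounds the VC dimension of an orbit. We call this the *oracle rate*.

Their learner finds an orbit from $n$ tasks with $\tilde O(d_{\mathcal H}(n)/\varepsilon^2)$ examples each. Here $d_{\mathcal H}(n)$ is Baxter's generalized VC dimension [4], which lies between $d$ and the VC dimension $D$ of the whole class. They conjectured that $d_{\mathcal H}(n)=d$ for large $n$, which would give the oracle rate, and they established savings under finiteness conditions. Our subject is the statistical question behind that conjecture:

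*With the best possible learner, how many examples per task are needed, and how many tasks? Can the oracle rate be reached for every VC class?*

We answer this question without assuming that $d_{\mathcal H}(n)$ becomes small. The dimension $d_{\mathcal H}(n)$ has to be paid once, additively, and only $d$ multiplies $1/\varepsilon^2$.

Our approach has parallels with the transferability analysis of Mehra, Zhang and Hamm [1]. They explain a target task by reweighting a *reference* task and then transporting its labels, features and classifier. The transported classifier pays a reweighted reference loss, and any remaining discrepancy is charged to a mismatch term. Our label permutations, class priors and mismatch term follow their model, and our learning procedure rests on boosting. A small sample cannot identify an accurate orbit, but it can identify a moderately accurate one. Among many small samples, some happen to look like draws from any prescribed reweighting of the reference. This supplies the weak hypotheses that boosting requires. Their orbits can be combined without knowing how the tasks align, and the resulting votes are no harder to fit than a single orbit.

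Our main contributions are:

- **An upper bound for every class.** We show that $O(\inf_r d_{\mathcal H}(r)+(d+\log(1/\delta))/\varepsilon^2)$ examples per task suffice (Theorem 3). The result covers multiclass labels, label permutations and approximately related tasks. It extends to tasks with different class priors.
- **The optimal number of examples.** In terms of $D$ and $d$, the per-task complexity is $\Theta(D+(d+\log(1/\delta))/\varepsilon^2)$, and it is $\Theta(D+d/\varepsilon)$ in the realizable case. Neither bound hides a logarithmic factor (Corollary 2).
- **The trade-off between tasks and examples.** There is a second threshold at $m\asymp D/\varepsilon$, below which exponentially many tasks are necessary and sufficient (Table 1).

| Examples per task | Tasks needed in the worst case |
|---|---|
| $m<D-1$ | no finite number suffices |
| $CD\le m\le D/(C\varepsilon)$ | $(D/\varepsilon m)^{\Theta(D)}$ |
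| $m\ge CD/\varepsilon$ | $\max\{1,D/\varepsilon^2m\}$, up to a factor $O(\log^2(1/\varepsilon))$ |

*Table 1: The three regimes at constant confidence. The last two rows assume $m\ge Cd/\varepsilon^2$, which is necessary up to the constant.*

## 2 Related Work

**Tasks related by transformations:** The closest earlier result is that of [2, 3]. It uses $\tilde O(d/\varepsilon^2)$ target examples and $\tilde O(d_{\mathcal H}(n)/\varepsilon^2)$ examples from each other task. We know of no published bound in this model that removes the factor $1/\varepsilon^2$ from $d_{\mathcal H}(n)$. The analysis in [1] allows more general transformations. It bounds population losses and does not address sample complexity.

**Multi-task learning and metalearning:** Baxter [4] and Aliakbarpour et al. [5] study tasks that share a good hypothesis class but are otherwise arbitrary. In our notation, their multi-task bounds give $\tilde O(\Delta_r/\varepsilon^2)$ examples for each of $r$ tasks. The work [5] also shows that, in realizable metalearning, very small samples can be offset by exponentially many tasks. We borrow its idea of counting non-realizable samples in Theorem 4. Its guarantee requires a class of realizability predicates to have finite VC dimension, and the results of Alon et al. [6] concern finite families of classes. We assume neither. A threshold of VC-many examples per task also appears in the estimation of a prior over concepts [7].

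**Boosting and other tools:** We use boosting by filtering [8], the smooth reweighting of Barak, Hardt and Kale [9], and margin bounds for convex combinations [10, 11]. Restricting attention to the examples that the best hypothesis labels correctly is a known device [12], as is building a finite list and validating on fresh data [13]. The realizable bound applies one-inclusion prediction [14] to partial concepts, following [15]. The lower bound adapts the secret-sharing scheme of [16], which uses one share for each forbidden set.

## 3 Analysis of related tasks using reweighted references

**Problem setting and notations:** Let $\mathcal Z=\mathcal X\times\mathcal Y$. We take $\mathcal X$ and $\mathcal Y$ countable to avoid questions of measurability. For a classifier $h$, put $\ell_h(x,y)=\mathbf 1[h(x)\ne y]$ and $\mathrm{err}_P(h)=\mathbb E_P\ell_h$. We write $\mathbb E_S$ for the average over a sample $S$.

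A transformation $g=(A,B)$ consists of a bijection $A$ of $\mathcal X$ and a bijection $B$ of $\mathcal Y$. It acts on examples by $g(x,y)=(Ax,By)$, on distributions by push-forward, and on classifiers by $gh=B\circ h\circ A^{-1}$. Transport preserves the loss:

$$\ell_{gh}(gz)=\ell_h(z).\tag{1}$$

The learner knows a group $\mathcal F$ of transformations and a class $\mathcal H$ closed under $\mathcal F$. An *orbit* is a set $\{gh:g\in\mathcal F\}$ with $h\in\mathcal H$.

**Definition 1.** (Related tasks). Tasks $P_1,\dots,P_n$ are *$\tau$-related* to a target $P_0$ if there are $g_i\in\mathcal F$ with $\mathrm{TV}(g_i^{-1}P_i,P_0)\le\tau$ for all $i$. They are *exactly related* if $\tau=0$.

A learner receives $m$ independent examples from each of $P_0,\dots,P_n$ and outputs any classifier $\hat h$. It *$(\varepsilon,\delta)$-succeeds* if, with probability at least $1-\delta$,

$$\mathrm{err}_{P_0}(\hat h)\le\inf_{h\in\mathcal H}\mathrm{err}_{P_0}(h)+\varepsilon .$$

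The model of [2] has binary labels, $B=\mathrm{id}$ and $\tau=0$.

**Definition 2.** (Dimensions). Let $D$ be the VC dimension of $\{\ell_h:h\in\mathcal H\}$. Let $d$ be the supremum over orbits $O$ of the VC dimension of $\{\ell_h:h\in O\}$. Let $V_r$ be the VC dimension of the class of functions

$$(i,z)\mapsto\ell_{h_i}(z)\quad\text{on }[r]\times\mathcal Z,\qquad h_1,\dots,h_r\text{ in a common orbit},$$

and put $\Delta_r=\lceil V_r/r\rceil$. Any of $D,d,\Delta_r$ that equals zero is replaced by one.

Thus $\Delta_1=D$. For binary labels, $D$ and $d$ are the usual VC dimensions, and $\Delta_r\le 2d_{\mathcal H}(r)+1$ (Lemma 1). Throughout, $C,C_0,C_1$ denote universal constants, and $C$ may change between statements. Proofs for this section are in App. A.

### 3.1 Reweighted references

We use $P_0$ as the reference and relate it to the auxiliary samples in three steps.

**Prior transformation:** A weight $w:\mathcal Z\to[0,1]$ defines a reweighted reference proportional to $wP_0$. If each example is marked with probability $w$, the marked examples come from this distribution. The marking occurs only in the analysis, since the learner simply tries all small subsamples.

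**Feature and label transformation:** By (1), an orbit that fits a subsample of task $i$ also fits its pull-back under $g_i^{-1}$. The learner can therefore record a useful orbit without knowing $g_i$.

**Voting:** For a committee $\mathbf h=(h_1,\dots,h_T)$, let $\bar\ell_{\mathbf h}=\frac1T\sum_t\ell_{h_t}$ be the fraction of wrong votes. Each member ranges over its own orbit, so the members need not be aligned in advance.

Fix $r$ with $\Delta_r<\infty$ and let $k=C_0\Delta_r$, where the integer $C_0$ comes from Lemma 2. For $m\ge k$ and $\eta,\delta\in(0,1/2]$, set

$$T=\lceil13\log_2(1/\eta)\rceil,\qquad u=\min\{m,\lceil4k/\eta\rceil\},$$

$$p=\tfrac12\min\{1,\eta m/8k\}^k,\qquad n_0=\lceil\log_2(1/\delta)\rceil\,\lceil4rT/p\rceil .$$

Say that an orbit *fits* $r$ samples if each of them is labeled without error by some member of the orbit. Fix a rule that returns one fitting orbit whenever one exists.

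We build a list $\mathcal L$ of orbits from tasks $1,\dots,n_0$. It starts with one arbitrary orbit. For every choice of $r$ distinct tasks, and of $k$ among the first $u$ examples of each, we add the orbit returned by the rule, if any.

**Theorem 1.** *Suppose the tasks are $(\eta/32)$-related, and fix $h^*\in\mathcal H$. Then $|\mathcal L|\le1+\big(n_0(5e/\eta)^k\big)^r$. With probability at least $1-\delta$, there are $O_1,\dots,O_T\in\mathcal L$ and $\mathbf h\in O_1\times\dots\times O_T$ such that*

$$P_0\big(\ell_{h^*}=0\ \text{ and }\ \bar\ell_{\mathbf h}>1/4\big)<\eta .$$

The sample size required here is independent of $\eta$. Higher accuracy costs more tasks, because it requires rarer subsamples.

### 3.2 Selecting a vote under distribution mismatch

A *candidate* is a tuple $c=(O_1,\dots,O_T)\in\mathcal L^T$. We write $\mathbf h\in c$ when $h_t\in O_t$ for every $t$. Define

$$\varphi_{\mathbf h}=\min\{1,\max\{0,4\bar\ell_{\mathbf h}-1\}\},\qquad \mathrm{opt}(c)=\inf_{\mathbf h\in c}\mathbb E_{P_0}\varphi_{\mathbf h}.$$

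The plurality vote of $\mathbf h$ can err only where $\bar\ell_{\mathbf h}\ge1/2$, so its loss is at most $\varphi_{\mathbf h}$. The score

$$\mathrm{score}(c;S)=\min_{\mathbf h\in c}\mathbb E_S\varphi_{\mathbf h}$$

is unchanged when $S$ is transformed by an element of $\mathcal F$. Hence every task can evaluate every candidate.

> **Algorithm 1: Learning from reweighted references**
>
> **Input:** $m$ examples from the target and from each of $n_0+n_1$ auxiliary tasks.
>
> 1. Build $\mathcal L$ from the first $n_0$ auxiliary tasks.
> 2. Choose $\hat c\in\mathcal L^T$ with the least average score on the other $n_1\ge1$ auxiliary tasks.
> 3. Choose $\hat{\mathbf h}\in\hat c$ with the least average of $\varphi_{\mathbf h}$ on the target sample.
>
> **Output:** The plurality vote $\hat h$ of $\hat{\mathbf h}$.

**Theorem 2.** *Condition on $\mathcal L$, let $\delta\le 1/2$, and suppose the tasks are $\tau$-related. With probability at least $1-2\delta$,*

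$$\mathrm{err}_{P_0}(\hat h)\le\min_{c\in\mathcal L^T}\mathrm{opt}(c)+\underbrace{C\sqrt{\frac{d+\log(1/\delta)}{m}}}_{\text{Fitting the transformations}}+\underbrace{C\sqrt{\frac{T\log|\mathcal L|}{n_1m}}}_{\text{Selecting the orbits}}+\underbrace{2\tau}_{\text{Mismatch}} .$$

The committee size $T$ is absent from the fitting term. It enters only the selection term, whose cost is shared among the tasks.

### 3.3 Bounding the sample complexity

Combining Theorems 1 and 2 gives our main result.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1/2]$ and $L=\log(1/\varepsilon)$. Fix any $r$ with $\Delta=\Delta_r<\infty$. Suppose that*

$$m\ge C\Big(\underbrace{\Delta}_{\text{One-time cost}}+\underbrace{\frac{d+\log(1/\delta)}{\varepsilon^2}}_{\text{Oracle rate}}\Big)$$

*and*

$$n\ge C\,r\log(2r)\log(1/\delta)\left[L\max\Big\{1,\frac{C\Delta}{\varepsilon m}\Big\}^{C\Delta}+\frac{\Delta L^2}{\varepsilon^2m}\right].$$

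*Then Algorithm 1, with suitable parameters, $(\varepsilon,\delta)$-succeeds on all $(\varepsilon/256)$-related tasks.*

Taking $r=1$ gives a bound in terms of $D$. Minimizing over $r$ replaces the term $d_{\mathcal H}(n)/\varepsilon^2$ of [2] by $\inf_r d_{\mathcal H}(r)$, provided enough tasks are available. This also applies to classes with $D=\infty$. In particular, if $\Delta_r$ is finite for even one $r$, the oracle rate holds up to a universal constant for all small $\varepsilon$.

### 3.4 Class priors and realizable tasks

The class-prior transformation of [1] can also be part of the relation between tasks.

**Corollary 1.** *Let $|\mathcal Y|=K$, and let $\mathcal F$ act on features only. Suppose that for each $i$ some $g_i\in\mathcal F$ maps every class-conditional distribution of $P_0$ to that of $P_i$. Suppose also that every class has probability at least $\beta$ in every task. If $(m',n')$ satisfy the conditions of Theorem 3, with $C$ large enough, and $m'\ge4\log(2K)$, then $m\ge2m'/\beta$ and $n\ge4n'$ suffice for $(\varepsilon,3\delta)$-success.*

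In the absence of label noise, we obtain the fast oracle rate.

**Theorem 4.** *Let the labels be binary, let the tasks be exactly related, and suppose some $h^*\in\mathcal H$ has $\mathrm{err}_{P_0}(h^*)=0$. If $\varepsilon\le 1/2$ and $m\ge C(\Delta_r+d/\varepsilon)$, then some learner has expected error at most $\varepsilon$. The number of tasks it uses depends only on $r,\Delta_r,m$ and $\varepsilon$.*

## 4 Tightness Analysis

In this section labels are binary and tasks are exactly related. Proofs are in App. B.

### 4.1 Small samples force many tasks

*The one-time cost and the exponential number of tasks are both necessary, even for shifts of the integers.*

**Theorem 5.** *Let $D\ge2$ and $s=D-1$. There is a shift-closed class on $\mathbb Z$ with VC dimension at most $D$, whose orbits have VC dimension at most $2$, with the following property. If $\varepsilon\le1/8$ and a learner $(\varepsilon,1/5)$-succeeds on all realizable, exactly related tasks, then*

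$$(n+1)\binom ms(8\varepsilon)^s>\frac14 .$$

*In particular, $m\ge D-1$ and $n+1>\frac14\big(s/(8e\varepsilon m)\big)^s$. If $m<D-1$, every learner has worst-case expected error at least $1/3$ on such tasks, for every $n$.*

*The improvement over the earlier bound is strict.* Apply Theorem 3 to this class with $\varepsilon=\delta=1/8$. Since $m\ge D-1$ is necessary, $\Delta_r=\Omega(D)$ for every $r$. For large $D$, Lemma 1 then gives $d_{\mathcal H}(r)=\Omega(D)$, so the identity $d_{\mathcal H}(n)=d$ cannot be what delivers the oracle rate. On this class, the bound of [2] stays at $\Omega(D/\varepsilon^2)$ for every number of tasks, while Algorithm 1 uses $O(D+1/\varepsilon^2)$ examples per task at constant confidence.

### 4.2 The optimal trade-off

Let $n^*(m)$ be the least $n$, possibly infinite, such that every pair $(\mathcal H,\mathcal F)$ with dimensions at most $D$ and $d$ has a learner that $(\varepsilon,\delta)$-succeeds with $n$ auxiliary tasks.

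**Corollary 2.** *Let $2\le d\le D$, and let $\varepsilon$ and $\delta$ be below a universal constant.*

1. *The least $m$ with $n^*(m)<\infty$ is $\Theta\big(D+(d+\log(1/\delta))/\varepsilon^2\big)$. For realizable tasks and expected error $\varepsilon$, the corresponding quantity is $\Theta(D+d/\varepsilon)$.*
2. *Fix $\delta$ and suppose $m\ge Cd/\varepsilon^2$. If $CD\le m\le D/(C\varepsilon)$, then*
$$\log n^*(m)=\Theta\big(D\log(D/\varepsilon m)\big).$$
3. *Fix $\delta$ and suppose $m\ge Cd/\varepsilon^2$. If $m\ge CD/\varepsilon$, then*
$$\Omega\big(\max\{1,D/\varepsilon^2m\}\big)\le n^*(m)+1\le O\big(\log^2(1/\varepsilon)\max\{1,D/\varepsilon^2m\}\big).$$

*Related tasks can save a factor of $1/\varepsilon$ cheaply, and a second such factor only at exponential cost.* Polynomially many tasks reduce the requirement from $D/\varepsilon^2$ to $D/\varepsilon+d/\varepsilon^2$. Exponentially many reduce it to $D+d/\varepsilon^2$. In the worst case, no number of tasks does better.

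## 5 Conclusion

We determined the per-task sample complexity of learning tasks related by a group of transformations, along with its trade-off against the number of tasks. The dimension of the full class is paid once, and the dimension of an orbit governs the dependence on accuracy. The upper bound works because the auxiliary tasks contain, by chance, the reweighted references needed for boosting.

**Limitations.** Algorithm 1 is not computationally efficient, and it outputs a vote. We do not know whether a learner that outputs a member of $\mathcal H$ can match it. Our lower bounds are worst-case over classes, and the class in Theorem 5 is artificial. The thresholds in Table 1 are located up to constant factors, and its last row has a logarithmic gap. Mismatch is measured in total variation and label maps are bijections, so the Wasserstein residual and stochastic label maps of [1] are not covered.

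# Appendix

App. A proves the upper bounds and App. B proves the lower bounds.

## A Proofs for Sec. 3

### A.1 Notation and standard facts

Write $\tilde P_i=g_i^{-1}P_i$ for the pull-back of task $i$. For a function class and points $z_1,\dots,z_N$, the Rademacher average is $\mathbb E_\sigma\sup_f\frac1N\sum_j\sigma_jf(z_j)$, with independent uniform signs $\sigma_j$. Besides the Chernoff, Hoeffding and McDiarmid inequalities, we use the following facts [17].

- A binary class of VC dimension at most $V$ has at most $(eN/V)^V$ patterns on $N\ge V$ points. Its Rademacher average on any $N$ points is at most $C_1\sqrt{V/N}$.
- A set of $\Pi$ vectors in $[-1,1]^N$ has Rademacher average at most $\sqrt{2\log\Pi/N}$.
- Composition with a $\lambda$-Lipschitz function multiplies a Rademacher average by at most $\lambda$.
- For independent points, not necessarily identically distributed, the expected uniform deviation of averages from their means, in either direction, is at most twice the expected Rademacher average.

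For binary labels, $d_{\mathcal H}(r)$ is the largest $t$ for which some $r\times t$ array of inputs can be given every labeling, using hypotheses from a common orbit, one for each row.

**Lemma 1.** *For binary labels, $\Delta_r\le2d_{\mathcal H}(r)+1$.*

*Proof.* Let $t=d_{\mathcal H}(r)+1$. Suppose a subset of $[r]\times\mathcal Z$ of size at least $r(2t-1)$ is shattered, with $m_i$ points in row $i$. Then

$$\sum_i\lfloor m_i/t\rfloor\ge\frac{r(2t-1)-r(t-1)}{t}=r .$$

So it contains $r$ disjoint groups of $t$ points, each lying within one row. Give each group the hypothesis of its row. This shatters an $r\times t$ array, a contradiction. ∎

### A.2 Reweighted references (Sec. 3.1)

**Lemma 2.** *There is a universal integer $C_0\ge3$ such that the following holds for $k=C_0\Delta_r$. Let $S_i\sim Q_i^k$, $i\in[r]$, be independent samples from arbitrary distributions. With probability at least $1/2$, all $h_1,\dots,h_r$ from a common orbit such that $h_i$ makes no error on $S_i$ satisfy*

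$$\frac1r\sum_i\mathrm{err}_{Q_i}(h_i)\le\frac1{16}.$$

*Proof.* The class in Definition 2 has at most $(eC_0)^{r\Delta_r}$ patterns on the $rk$ sample points. Symmetrize the class together with its negatives to get

$$\mathbb E\sup_{h_1,\dots,h_r}\Big|\frac1r\sum_i\big(\mathrm{err}_{Q_i}(h_i)-\mathbb E_{S_i}\ell_{h_i}\big)\Big|\le2\sqrt{\frac{2\log(2eC_0)}{C_0}} .$$

This is at most $1/32$ for large $C_0$. Markov's inequality finishes the proof. ∎

The next lemma is the smooth boosting argument of [9], with the constants we need.

**Lemma 3.** *Let $G\subseteq\mathcal Z$ have $P_0(G)\ge\eta$. There is a rule that maps $h_1,\dots,h_{t-1}$ to a weight $w_t:\mathcal Z\to[0,1]$, vanishing outside $G$ and with $\mathbb E_{P_0}w_t=\eta$, such that the following holds. If $\mathbb E_{P_0}[w_t\ell_{h_t}]\le\eta/8$ for all $t\le T$, then $P_0(G\cap\{\bar\ell_{\mathbf h}>1/4\})<\eta$.*

*Proof.* Expectations are under $P_0$ restricted to $G$, without normalization. Define on $G$

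$$w_1=\frac{\eta}{P_0(G)},\qquad w_t'=w_t\,2^{\ell_{h_t}-1},\qquad w_{t+1}=\min\{1,\lambda_tw_t'\},$$

where $\lambda_t\in[1,2]$ is chosen so that $\mathbb Ew_{t+1}=\eta$. It exists by continuity: $\lambda_t=1$ gives $w_{t+1}\le w_t$, and $\lambda_t=2$ gives $w_{t+1}\ge w_t$. The hypothesis implies $\mathbb Ew_t'\le9\eta/16$.

Suppose $U=G\cap\{\bar\ell_{\mathbf h}>1/4\}$ has mass at least $\eta$. Put $v=\eta\mathbf 1_U/P_0(U)$, so that $v\le1$ and $\mathbb Ev=\eta$. We can write

$$\log_2(w_{t+1}/w_t')=\log_2\lambda_t-a,$$

where $a\ge0$ vanishes unless $w_{t+1}=1$. Hence $\mathbb E[va]\le\mathbb E[w_{t+1}a]$. Together with the log-sum inequality, this gives

$$\mathbb E\Big[v\log_2\frac{w_{t+1}}{w_t'}\Big]\ge\mathbb E\Big[w_{t+1}\log_2\frac{w_{t+1}}{w_t'}\Big]\ge\eta\log_2\frac{16}{9}.$$

It follows that

$$\mathbb E\Big[v\log_2\frac{w_{t+1}}{w_t}\Big]\ge\mathbb E[v\ell_{h_t}]-\eta\log_2\frac98 .$$

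Sum over $t$, using $w_{T+1}\le1$ and $w_1\ge\eta$:

$$\eta\log_2\frac1\eta\ge\eta T\Big(\frac14-\log_2\frac98\Big)>0.08\,\eta T .$$

This contradicts $T\ge13\log_2(1/\eta)$. ∎

**Proof of Theorem 1.** The size bound follows from $\binom uk\le(eu/k)^k$ and $u\le5k/\eta$.

Let $G=\{\ell_{h^*}=0\}$. If $P_0(G)<\eta$, any committee works. Otherwise we run the rule of Lemma 3 as a thought experiment, using fresh tasks to supply each $h_t$. Write $w=w_t$ and $\tau=\eta/32$.

*Marking.* When task $i$ is inspected, mark each of its first $u$ examples $z$ independently with probability $w(g_i^{-1}z)$. An example is marked with probability

$$\eta_i=\mathbb E_{\tilde P_i}w\in[\eta-\tau,\eta+\tau].$$

Given the marks, the pull-backs of the marked examples are independent draws from $Q_i=w\tilde P_i/\eta_i$.

Call the task *rich* if at least $k$ examples are marked. We claim that this has probability at least $p$. Note that $\eta_i\ge\eta/2$.

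- If $m\ge4k/\eta$, the expected number of marks is at least $2k$. By the Chernoff bound, the task is rich with probability at least $1-e^{-k/4}\ge1/2$.
- Otherwise $u=m$. Form $k$ disjoint groups of $\lfloor m/k\rfloor\ge m/2k$ examples. Each group independently contains a mark with probability at least $1-e^{-\eta m/4k}\ge\eta m/8k$.

In both cases the claim holds.

*One attempt.* Inspect fresh tasks until $r$ rich ones have appeared, and keep the first $k$ marked examples of each. The kept examples of task $i$ lie in $gG$ for $g=g_i$, so $g_ih^*$ labels them without error. Thus the orbit of $h^*$ fits these $r$ samples, and the fixed rule returns some fitting orbit $O$.

By (1), $O$ also fits the pulled-back samples. Which tasks and positions are kept depends only on the marks. Conditionally on the past and the marks, we may therefore apply Lemma 2. With probability at least $1/2$, there are a rich task $i$ and an $h\in O$ with $\mathrm{err}_{Q_i}(h)\le1/16$. In that case

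$$\mathbb E_{P_0}[w\ell_h]\le\eta_i\,\mathrm{err}_{Q_i}(h)+\tau\le\frac{\eta+\tau}{16}+\tau\le\frac\eta8 ,$$

and we set $O_t=O$ and $h_t=h$. If the attempt fails, we repeat it.

*Counting tasks.* Imagine that the supply of tasks is continued indefinitely by copies of $P_0$. Given the past, an attempt inspects at most $r/p$ tasks in expectation and succeeds with probability at least $1/2$. All $T$ rounds therefore inspect at most $2rT/p$ tasks in expectation. By Markov's inequality, they finish within $\lceil4rT/p\rceil$ tasks with probability at least $1/2$.

Run this experiment independently on each of the $\lceil\log_2(1/\delta)\rceil$ disjoint blocks of that size among the first $n_0$ tasks. With probability at least $1-\delta$, one run finishes within its block. All orbits of that run belong to $\mathcal L$, and Lemma 3 gives the conclusion. ∎

### A.3 Selecting a vote (Sec. 3.2)

**Lemma 4.** *For every candidate $c$ and any $N$ examples, the Rademacher average of $\{\bar\ell_{\mathbf h}:\mathbf h\in c\}$ is at most $C_1\sqrt{d/N}$. Consequently, for any distribution $P$ and $S\sim P^m$, both*

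$$\mathbb E\sup_{\mathbf h\in c}(\mathbb E_P\varphi_{\mathbf h}-\mathbb E_S\varphi_{\mathbf h})\quad\text{and}\quad\mathbb E\sup_{\mathbf h\in c}(\mathbb E_S\varphi_{\mathbf h}-\mathbb E_P\varphi_{\mathbf h})$$

*are at most $\alpha:=8C_1\sqrt{d/m}$.*

*Proof.* The members of a committee vary independently, so

$$\sup_{\mathbf h\in c}\sum_j\sigma_j\bar\ell_{\mathbf h}(z_j)=\frac1T\sum_{t=1}^T\sup_{h\in O_t}\sum_j\sigma_j\ell_h(z_j).$$

Each loss class on the right has VC dimension at most $d$, which proves the first claim. The second follows by contraction with Lipschitz constant $4$ and symmetrization. ∎

**Proof of Theorem 2.** Let $S_i$ be the sample of a task used in Step 2. By (1),

$$\mathrm{score}(c;S_i)=\mathrm{score}(c;g_i^{-1}S_i),\qquad g_i^{-1}S_i\sim\tilde P_i^{\,m}.$$

Since $0\le\varphi_{\mathbf h}\le1$, Lemma 4 and $\tau$-relatedness give

$$|\mathbb E\,\mathrm{score}(c;S_i)-\mathrm{opt}(c)|\le\alpha+\tau .$$

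Changing one example changes the average score by at most $1/(n_1m)$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ every average score is within

$$\gamma=\sqrt{\frac{\log(2|\mathcal L|^T/\delta)}{2n_1m}}$$

of its expectation. On this event,

$$\mathrm{opt}(\hat c)\le\min_c\mathrm{opt}(c)+2(\alpha+\tau+\gamma).$$

The target sample is independent of $\hat c$. By Lemma 4 and McDiarmid's inequality, with probability at least $1-\delta$ both uniform deviations over $\hat c$ are at most $\alpha+\sqrt{\log(2/\delta)/2m}$. Therefore

$$\mathrm{err}_{P_0}(\hat h)\le\mathbb E_{P_0}\varphi_{\hat{\mathbf h}}\le\mathrm{opt}(\hat c)+2\alpha+2\sqrt{\frac{\log(2/\delta)}{2m}} .$$

Combine the last two displays and use $n_1\ge1$. ∎

### A.4 Final bound (Sec. 3.3)

**Proof of Theorem 3.** Use $\eta=\varepsilon/8$ and confidence parameter $\delta/3$ in Theorems 1 and 2. Choose $h^*$ with error within $\varepsilon/8$ of the infimum over $\mathcal H$. Since $\varphi_{\mathbf h}$ vanishes where $\bar\ell_{\mathbf h}\le1/4$, Theorem 1 gives

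$$\min_c\mathrm{opt}(c)\le\mathrm{err}_{P_0}(h^*)+\eta\le\inf_{h\in\mathcal H}\mathrm{err}_{P_0}(h)+\frac\varepsilon4 .$$

The number of tasks used to build the list is

$$n_0=O\Big(rL\log(1/\delta)\max\{1,64k/\varepsilon m\}^k\Big).$$

Because $m\ge k$, we have $1/p\le2(8/\eta)^k$. The size bound of Theorem 1 then gives

$$T\log|\mathcal L|=O\big(rL\,[\log(2r)+\Delta L+\log(1/\delta)]\big)=O\big(r\log(2r)\log(1/\delta)\,\Delta L^2\big).$$

For large $C$, the assumed $n$ leaves enough tasks to make the selection term of Theorem 2 at most $\varepsilon/4$. The assumed $m$ makes the fitting term at most $\varepsilon/4$. The mismatch term is at most $\varepsilon/128$. ∎

### A.5 Class priors and realizable tasks (Sec. 3.4)

**Proof of Corollary 1.** Reserve $m'$ target examples for Algorithm 1. Since $\beta\le1/K$, at least $Km'$ target examples remain. Let $\hat\pi$ be their empirical label distribution, and let $\pi$ be the true one. With probability at least $1-\delta$,

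$$\mathrm{TV}(\hat\pi,\pi)\le\frac1{2\sqrt{m'}}+\sqrt{\frac{\log(1/\delta)}{2Km'}}\le\frac{\varepsilon}{256}.$$

Call an auxiliary task *usable* if every label occurs at least $m'$ times in its sample. This has probability at least $1-Ke^{-m'/4}\ge1/2$. So at least $n'$ tasks are usable, except with probability $e^{-n'/4}\le\delta$.

For each usable task, draw $m'$ labels independently from $\hat\pi$ and attach to each an unused input of that class. Given the original labels, this is an independent sample from the task with its prior replaced by $\hat\pi$. The pull-back of that distribution is within $\mathrm{TV}(\hat\pi,\pi)$ of $P_0$. Apply Theorem 3. ∎

**Proof of Theorem 4.** Build $\mathcal L$ with $\eta=\varepsilon/(8m)$ and $\delta=\varepsilon/8$. Call a sequence of examples *$c$-realizable* if some $\mathbf h\in c$ has $\bar\ell_{\mathbf h}\le1/4$ on all of them. Let $q(c)$ be the probability that a sample from $P_0^m$ is not $c$-realizable. By Theorem 1, except with probability $\varepsilon/8$, some candidate has $q(c)\le m\eta=\varepsilon/8$.

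Being $c$-realizable is invariant under $\mathcal F$. Each further task therefore gives an independent Bernoulli observation with mean $q(c)$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(|\mathcal L|^T/\varepsilon))$ further tasks identify a candidate $\hat c$ with $q(\hat c)\le\varepsilon/4$, except with additional probability $\varepsilon/8$.

Suppose all labelings of inputs $x_1,\dots,x_N$ are $c$-realizable, and put $z_j=(x_j,0)$. For every sign vector $\sigma$, some committee has $\sigma_j(\bar\ell_{\mathbf h}(z_j)-1/2)\ge1/4$ for all $j$. The Rademacher average of $\{\bar\ell_{\mathbf h}\}$ is then at least $1/4$, and Lemma 4 gives $N\le16C_1^2d$. Hence, on any tuple of inputs, the $c$-realizable labelings have VC dimension at most $16C_1^2d$.

The one-inclusion theorem [14] states the following. For a set of binary labelings of a finite tuple, with VC dimension at most $V$, there is a prediction rule that makes at most $V$ mistakes on any labeling in the set when each label in turn is predicted from the others. The rule can be chosen independently of the order of the tuple.

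Apply this rule to the $\hat c$-realizable labelings of $m-1$ target inputs and the test input, predicting arbitrarily if none agrees with the training labels. By exchangeability, its expected error given $\hat c$ is at most $16C_1^2d/m+q(\hat c)$. The overall expected error is at most $16C_1^2d/m+\varepsilon/2\le\varepsilon$. ∎

## B Proofs for Sec. 4

### B.1 Small samples force many tasks (Sec. 4.1)

**The class.** For each *level* $N\ge2$, let $\chi_1,\dots,\chi_J$ list all maps $[N]\to[N]$ whose fibers have size at most $s$. A *key* is a tuple $\kappa\in\{0,\dots,2^N-1\}^J$. Let $y(\kappa)\in\{0,1\}^N$ be the bitwise XOR of its entries. With $\Lambda=2N2^N+1$, place each *site* $v\in[N]$ at

$$a_\kappa(v)=M_N\Big(2^v+\sum_{j=1}^J\Lambda^j\,\kappa_j\,\chi_j(v)\Big).$$

Here $M_2=1$, and $M_N$ is an integer larger than every position used at a lower level. Let $h_\kappa$ be the indicator of $\{a_\kappa(v):y_v(\kappa)=1\}$. The class $\mathcal H$ consists of all integer shifts of all $h_\kappa$, over all levels.

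**Lemma 5.** *The class $\mathcal H$ has VC dimension at most $s+1$, and each orbit has VC dimension at most $2$.*

*Proof.* Suppose $v\ne w$ and

$$a_\kappa(v)-a_\kappa(w)=a_{\kappa'}(v')-a_{\kappa'}(w').$$

This difference is nonzero. A nonzero difference at level $N$ has magnitude at least $M_N$, which exceeds every difference at a lower level. So the two keys have the same level.

Subtract the two sides and divide by $M_N$. The result is $\sum_{j\ge0}\Lambda^jb_j=0$ with integers $|b_j|<\Lambda$, so every $b_j$ is zero. From $b_0=0$ we get $2^v-2^w=2^{v'}-2^{w'}$, and hence $(v,w)=(v',w')$. From $b_j=0$ we then get

$$(\kappa_j-\kappa_j')\big(\chi_j(v)-\chi_j(w)\big)=0\qquad\text{for all }j\ge1 .$$

Thus, if two shifted hypotheses share at least two positive points, each shared point is the same site in both. If their keys agree, their shifts agree as well. If they share $s+1$ positive points, then no $\chi_j$ is constant on those sites, so their keys agree.

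Distinct members of an orbit therefore share at most one positive point, and distinct members of $\mathcal H$ share at most $s$. Shattering $t+2$ points requires two distinct members that share $t+1$ positive points. The bounds follow. ∎

**Proof of Theorem 5.** Fix $\rho\in(0,1]$ with

$$(n+1)\binom ms\rho^s\le\frac14,\tag{2}$$

and let $N$ and $R$ be large integers. For a key of level $N$, define a distribution as follows. With probability $\rho$, choose a uniform site $v$ and output $(a_\kappa(v),y_v(\kappa))$. Otherwise output a *background* example $(-b,0)$, with $b$ uniform on $[R]$. This distribution is labeled by $h_\kappa$.

Choose $\kappa$ uniformly. Let task $i$ be the above distribution shifted by $t_i$, where $t_0,\dots,t_n$ are independent and uniform on $[R]$. These tasks are realizable and exactly related. We test the learner on an independent uniform site $v^*$ of the target.

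Condition on $v^*$, on which training examples are background, and on the sites of the others. This information is independent of the key, the shifts and the background values. Let $E$ be the event that all drawn sites, including $v^*$, are distinct, and that every task has fewer than $s$ training sites. By (2),

$$\Pr(E)\ge\frac34-\frac{((n+1)m+1)^2}{N}.$$

On $E$, group the drawn sites by task, counting $v^*$ with the target. The groups are disjoint and have size at most $s$. Hence some $\chi_j$ is constant on each group. Fix such a $j$, and let $\kappa'$ be $\kappa$ with bit $v^*$ of $\kappa_j$ flipped. The map $\kappa\mapsto\kappa'$ is an involution. It reverses the test label and preserves all training labels.

Passing from $\kappa$ to $\kappa'$ moves all drawn sites of task $i$ by one integer $\theta_i$, because $\chi_j$ is constant on them. Put $\theta_i=0$ if the task has no drawn sites. We have $|\theta_i|\le K_N$ for a constant $K_N$ independent of $R$.

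The training data and test input under $\kappa'$ equal those under $\kappa$ with each $t_i$ replaced by $t_i+\theta_i$ and each background value $b$ of task $i$ replaced by $b+\theta_i$. Each replacement changes a uniform law on $[R]$ by at most $K_N/R$ in total variation. So the laws of the learner's observations under $\kappa$ and $\kappa'$ are within

$$\zeta=(n+1)(m+1)K_N/R$$

of each other. Since the two test labels are opposite, the learner errs on $v^*$ with conditional probability at least $(1-\zeta)/2$.

Let $\xi\in[0,1]$ be the fraction of target sites that the learner misclassifies. Choosing first $N$ and then $R$ large gives $\mathbb E\xi\ge1/3$. Therefore

$$\Pr(\xi>1/8)\ge\frac{1/3-1/8}{1-1/8}=\frac5{21}>\frac15 .$$

The target error is at least $\rho\xi$. If (2) holds with $\rho=8\varepsilon$, the learner thus fails with probability greater than $1/5$ on some fixed instance. This proves the main inequality, and $\binom ms\le(em/s)^s$ gives the bound on $n$. If $m<s$, then (2) holds with $\rho=1$, and the expected error is at least $1/3$ on some instance. ∎

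### B.2 The optimal trade-off (Sec. 4.2)

We use the classical single-task lower bounds [18, Chapter 5, Theorems 5.2 and 5.3 and their proofs]. Suppose the labels of $d$ points form an unknown vector $\sigma\in\{0,1\}^d$, observed through flips of known rate $\nu$, under a known input distribution $\mu$. For $\varepsilon$ and $\delta$ below a universal constant, suitable $\mu$ and $\nu$ force $\Omega((d+\log(1/\delta))/\varepsilon^2)$ examples for excess error $\varepsilon$. With $\nu=0$ and $d\ge2$, a suitable $\mu$ forces $\Omega(d/\varepsilon)$ examples for expected error $\varepsilon$.

**Proof of Corollary 2.** The upper bounds in part 1 are Theorems 3 and 4 with $r=1$. Theorem 5 gives the lower bound $\Omega(D)$ in both settings.

For the terms involving $d$, take $\mathcal X=[d]\times\{0,1\}$. Let $\mathcal F$ consist of the maps $g_\sigma(j,b)=(j,b\oplus\sigma_j)$, and let $\mathcal H$ consist of the classifiers $h_\sigma(j,b)=b\oplus\sigma_j$. This is a single orbit of VC dimension $d$. Let $P$ draw $j\sim\mu$ and a uniform bit $b$, and label $(j,b)$ by $b$ flipped with probability $\nu$. Take the target to be $g_\sigma P$ and every auxiliary task to be $P$.

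The auxiliary samples carry no information about $\sigma$. A target example is equivalent to a noisy observation of $(j,\sigma_j)$ together with an independent bit. Moreover, if $\hat h$ has excess error $\varepsilon$, then $j\mapsto\hat h(j,0)$ has excess error at most $2\varepsilon$ in the single-task problem. The classical bounds therefore apply for every $n$. Taking the larger of the two lower bounds proves part 1.

For part 2, put $x=D/(\varepsilon m)\ge C$. The assumptions on $m$ imply $1/\varepsilon\le D$. Theorem 3 then gives

$$n^*(m)=O\big(L\,(O(x))^{O(D)}+xL^2/\varepsilon\big)\le x^{O(D)} .$$

Since $s\ge D/2$, Theorem 5 gives

$$n^*(m)+1>\frac14\Big(\frac{x}{16e}\Big)^{s}\ge x^{\Omega(D)}$$

when $C$ is large.

For part 3, the upper bound is Theorem 3, in which the maximum now equals one. For the lower bound, let $\mathcal F$ be trivial and let $\mathcal H$ be all binary functions on $D$ points. All tasks coincide, so the classical bound gives $(n+1)m=\Omega(D/\varepsilon^2)$. ∎
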